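# POLYNOMIAL-TIME OPTIMALITY TESTS FOR GENERIC FAMILIES OF MINIMAX PROBLEMS

Claude

*Autonomous unpublished manuscript*

Necessary and sufficient higher-order optimality conditions are obtained for every member of a generic $p$-parameter family of smooth minimax problems in $\mathbb R^n$, with inequality constraints and with boxes as index sets. For fixed $p$ they can be verified in polynomial time from the Taylor polynomials at the active indices. Under the exponential time hypothesis, the exponent must grow linearly with $p$ on the class of problems covered.

## 1. INTRODUCTION

Let $Q\neq\emptyset$ and $B$ be disjoint subsets of $\mathbb R^m$, each a union of finitely many pairwise disjoint compact boxes. Points count as boxes. Let $h$ be a $C^\infty$ function on $\mathbb R^n\times\mathbb R^m$. The problem to be studied is

$$\text{(P)}\qquad \min\{F(x)\mid x\in\mathbb R^n,\ G(x)\leqslant0\},$$

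where $F(x):=\max_{\alpha\in Q}h(x,\alpha)$ and $G(x):=\max_{\beta\in B}h(x,\beta)$.

Luu and Oettli [12], extending work of Studniarski [18], gave necessary conditions and sufficient conditions of arbitrary order for such problems, in a more general nonsmooth setting. The purpose of these conditions is to decide optimality at points where the first and second order fail. However, they leave a gap, and they have to be checked in all directions of a cone. No complete and efficient test can be expected, since Murty and Kabadi [14] showed that the decision is NP-hard even for quadratic programs.

We show that this obstacle disappears outside a set whose codimension is as large as we please, and we determine how the cost grows with the codimension. Section 2 defines *$p$-regular* points and proves that every feasible point of every member of a generic $p$-parameter family is $p$-regular. No constraint qualification is imposed, and the active indices may be degenerate maximisers. At $p$-regular points the following hold.

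1. Optimality is decided on finitely many explicit submanifolds of bounded dimension, and also along polynomial arcs of bounded degree. Both bounds depend on $p$ alone (Section 3).
2. Given the Taylor polynomials at the $s$ active indices, optimality can be decided in $C(p)\,s^{\kappa}L^{O(1)}$ steps. Here $L$ is the input size, and $\kappa\leqslant p+1$ is the number of independent linear relations among the active gradients (Section 4).
3. Under the exponential time hypothesis, an exponent linear in $p$ is unavoidable, even for maxima of quadratic polynomials (Section 5).

Thus the order of the conditions affects only the constant $C(p)$, and the exponent is governed by the first derivatives. The active indices must be supplied, since finding them is a global problem. Equality constraints are not treated.

Generically, second-order conditions suffice when there is no parameter; see [6] for the semialgebraic case. For one parameter the degeneracies were classified in [10, 11]. The idea that a finite jet settles a local problem outside a set of large codimension is classical [3], but it gives no polynomial bound on the cost as $n$ grows. Efficient tests beyond the second order are known for cubic polynomials [1] and for third-order necessary conditions without constraints [2]. We also use the local reduction of Hettich and Jongen [8] and the elimination of variables on which the Hessian is definite [5]. We know of no earlier polynomial-time test covering an arbitrary fixed codimension.

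## 2. REGULARITY IN GENERIC FAMILIES

Fix an integer $p\geqslant0$ and put $k:=2p+2$. Put $N:=k$ if $Q$ and $B$ are finite, and $N:=k^2$ otherwise. No attempt is made to minimise these orders. The letter $\sigma$ denotes positive constants.

Consider a feasible point, which we move to the origin. An index is *active* if it is an $\alpha\in Q$ with $h(0,\alpha)=F(0)$ or a $\beta\in B$ with $h(0,\beta)=0$. For $Y\subseteq\mathbb R^n$ define

$$H(x):=\max\{F(x)-F(0),\,G(x)\},\qquad \mu(Y):=\liminf_{x\to0,\ x\in Y\setminus\{0\}}\frac{H(x)}{|x|^k},\qquad \mu:=\mu(\mathbb R^n).$$

If $\mu>0$, then $0$ is a *strict local minimiser of order $k$*, that is, $F(x)\geqslant F(0)+\sigma|x|^k$ for feasible $x$ near $0$. If $\mu<0$, then $0$ is not a local minimiser.

**BASIC ASSUMPTION 2.1.** *There are only finitely many active indices $\alpha_1,\dots,\alpha_s\in Q\cup B$.*

Near $\alpha_j$ we translate and reflect coordinates, and drop those which are constant on the box. The index set then becomes a cone $K_j$, in which some coordinates of $a$ are free and the others are nonnegative. In these coordinates let

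$$e_j(x,a):=h(x,\alpha_j+a)-h(0,\alpha_j),\qquad \xi_j:=\nabla_xe_j(0,0).$$

Let $\rho$ be the rank of $\xi_1,\dots,\xi_s$, and let $\kappa:=s-\rho$.

If $e(0,\cdot)$ has a strict local maximum on a closed cone $K$ at $0$, we write $\max_Ke$ for the germ of $x\mapsto\max\{e(x,a)\mid a\in K,\ |a|\leqslant\delta\}$. This germ is the same for all small $\delta>0$. With $\varphi_j:=\max_{K_j}e_j$ we have $H=\max_j\varphi_j$ near $0$. The maximisers tend to $0$ with $x$, so

$$\varphi_j(x')-\varphi_j(x)=\langle\xi_j,x'-x\rangle+o(|x'-x|)\qquad(x,x'\to0).\tag{1}$$

**LEMMA 2.2.** *Let $e,e'$ be smooth, with $e(0,0)=0$ and $e-e'=O(|(x,a)|^{k^2})$. If $e(0,a)\leqslant-\sigma|a|^k$ for $a\in K$ near $0$, then $\max_Ke-\max_Ke'=O(|x|^{k+1})$.*

PROOF: Both functions satisfy an estimate $e(x,a)-e(x,0)\leqslant-\sigma|a|^k+O(|x||a|)$. Hence their maximisers are $O(|x|^{1/(k-1)})$. At such points $e-e'=O(|x|^{k^2/(k-1)})$, and $k^2/(k-1)>k+1$. ∎

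Next we remove the nondegenerate index variables. Write $a=(a',a'',\tau)$, where

- $a'$ consists of the nonnegative coordinates in which $e_j$ has a negative partial derivative at $0$;
- $a''$ is a largest set of free coordinates, chosen by a fixed rule, on which the Hessian of $e_j(0,\cdot)$ at $0$ is negative definite;
- $\tau$ consists of the remaining $\nu_j$ coordinates, and ranges over a cone $\hat K_j$.

Thus $\nu_j$ is the nullity of the Hessian in the free coordinates, plus the number of nonnegative coordinates with zero derivative. Near $0$ the maximum over $(a',a'')$ is attained at $a'=0$ and at the smooth solution $a''(x,\tau)$ of $\partial_{a''}e_j=0$. Denote its value by $\hat e_j(x,\tau)$. Then $\varphi_j=\max_{\hat K_j}\hat e_j$, and $\varphi_j$ is smooth if $\nu_j=0$. Expand

$$\hat e_j(x,\tau)=\psi_j(x)+\sum_{1\leqslant|\gamma|<N}c_{j\gamma}(x)\tau^\gamma+O(|\tau|^N).\tag{2}$$

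Let $b$ be the total number of functions $c_{j\gamma}$. If $\sum\nu_j\leqslant p$, then $b\leqslant N^p$, and for finite index sets $b=0$.

Let $\Theta$ be the mapping with the $s-1+b$ components $\psi_j-\psi_s$ $(j<s)$ and $c_{j\gamma}-c_{j\gamma}(0)$. If $\kappa=1$ and $0\in\operatorname{conv}\{\xi_j\}$, there is a unique $\lambda\geqslant0$ with $\sum\lambda_j=1$ and $\sum\lambda_j\xi_j=0$. In that case put $\Lambda:=\sum\lambda_j\psi_j$.

**REGULARITY CONDITION 2.3.**

(a) *Every linearly dependent subfamily of $\xi_1,\dots,\xi_s$ has at least $s-p$ members.*

*If $0\in\operatorname{conv}\{\xi_j\}$, then in addition:*

(b) *$\sum\nu_j\leqslant p$, and $e_j(0,a)\leqslant-\sigma|a|^k$ for all $j$ and all $a\in K_j$ near $0$.*

(c) *If $n-\rho>b+p$, then $\kappa=1$, $\Theta'(0)$ is surjective, and the restriction of $\Lambda''(0)$ to $\ker\Theta'(0)$ has nullity at most $p$.*

(d) *$\mu\neq0$.*

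We call the point **$p$-regular** if 2.1 and 2.3 hold. Any $\rho+1$ of the gradients are dependent, so (a) implies $\kappa\leqslant p+1$.

Condition 2.3 depends only on the Taylor polynomials of degree $N$ of the $e_j$. For (a) and (b) this is clear. For (c) it holds because $a''(x,\tau)=O(|(x,\tau)|)$, so that these polynomials determine the Taylor polynomials of degree $N$ of the $\hat e_j$. Under (b), they also determine $\mu$, by Lemma 2.2 (by Taylor's theorem, for finite index sets).

**THEOREM 2.4.** *There is a residual set of functions $h(u,x,\alpha)$ in $C^\infty(\mathbb R^p\times\mathbb R^n\times\mathbb R^m)$, with the Whitney topology, such that for every $u\in\mathbb R^p$ every feasible point of the problem with data $h(u,\cdot,\cdot)$ is $p$-regular and has at most $n+p+1$ active indices.*

PROOF: Fix $s$ and the cones $K_j$. Let $\mathcal J$ be the space of $s$-tuples of polynomials $P_j(x,a)$ of degree at most $N$, with no constant term and no linear term in the free coordinates of $a$. Let $\Sigma\subseteq\mathcal J$ consist of the tuples which satisfy

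$$\limsup_{a\to0,\ a\in K_j}P_j(0,a)/|a|^k\leqslant0\qquad\forall j\tag{3}$$

and violate 2.3. The Taylor polynomials at active indices always satisfy (3). By the Tarski–Seidenberg theorem [4], $\Sigma$ is semialgebraic. We assert that

$$\operatorname{codim}\Sigma>n-s+1+p.\tag{4}$$

If (a) fails, then some $s-p-1$ gradients are dependent, which has codimension at least $n-s+p+2$. The condition that the gradients have rank $\rho$ has codimension

$$\kappa(n-\rho)=(n-s+1)+(\kappa-1)(n-\rho+1).\tag{5}$$

This satisfies (4) if $\kappa\geqslant2$ and $n-\rho>p$. In all remaining cases $\kappa\geqslant1$. By (5), it is then enough to find codimension at least $p+1$ with the gradients held fixed. We distinguish cases by the first requirement that fails.

A vanishing derivative is one condition, and nullity $r$ of a symmetric matrix has codimension $r(r+1)/2\geqslant r$. This disposes of the case $\sum\nu_j>p$.

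If the growth condition in (b) fails, then equality holds in (3) for some $j$. The span $V$ of $|a|^2,|a|^4,\dots,|a|^k$ has dimension $p+1$. Every nonzero element of $V$, divided by $|a|^k$, has a nonzero limit at $0$, possibly infinite. Hence each coset of $V$ contains at most one $P_j$ with equality in (3), and the codimension is at least $p+1$.

Suppose that $\kappa=1$ and $n-\rho>b+p$, and fix one of the finitely many splittings $a=(a',a'',\tau)$ for each $j$. The vectors $\xi_j-\xi_s$ form a basis of $\operatorname{span}\{\xi_j\}$. Adding $\langle v,x\rangle\tau^\gamma$ to $P_j$ adds $v$ to $\nabla c_{j\gamma}(0)$ and leaves the other rows of $\Theta'(0)$ unchanged. So failure of surjectivity means that $b$ freely variable vectors are dependent in a space of dimension $n-\rho$. This has codimension $n-\rho-b+1>p$. Adding one quadratic form in $x$ to all the $P_j$ adds it to $\Lambda$ and does not change $\Theta$. So nullity greater than $p$ also has codimension at least $p+1$.

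Finally, adding one polynomial in $x$ to all the $P_j$ adds it to $H$. The coset argument, with $|x|^2,\dots,|x|^k$, shows that $\mu=0$ has codimension at least $p+1$. This proves (4).

Now choose $s$ relatively open faces of the boxes, repetitions allowed and at least one of them in $Q$. Impose the following conditions on the $N$-jets of $h$ at $s$ distinct points $(u_j,x_j,\alpha_j)$:

- all $(u_j,x_j)$ coincide;
- $\alpha_j$ lies in the $j$th face, and the derivatives along that face vanish;
- the values agree at the indices in $Q$ and vanish at those in $B$;
- the Taylor polynomials belong to $\Sigma$.

These conditions define a finite union of manifolds of codimension at least

$$(s-1)(p+n)+sm+(s-1)+\operatorname{codim}\Sigma>s(p+n+m).$$

For $s=n+p+2$ the same inequality holds with $\mathcal J$ in place of $\Sigma$. By the multijet transversality theorem [7, Theorem II.4.13], the multijets of a residual set of functions avoid any given countable family of manifolds whose codimension exceeds the dimension of the source. This gives both conclusions. ∎

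## 3. HIGHER-ORDER NECESSARY AND SUFFICIENT OPTIMALITY CONDITIONS

The number of active indices can be comparable with $n$, so we cannot examine all subsets of them. The first step is to show that descent, if possible at all, is possible with almost all the $\varphi_j$ equal.

Let $\kappa\geqslant1$. Let $A$ be a $\kappa\times s$ matrix whose rows form a basis of $\{\lambda\mid\sum\lambda_j\xi_j=0\}$, and let $A_1,\dots,A_s$ be its columns. Let $\mathcal S$ consist of all $\kappa$-element subsets of $\{1,\dots,s\}$, together with all sets $\{j\mid A_j\in E\}$, where $E$ is a hyperplane of $\mathbb R^\kappa$ spanned by $\kappa-1$ columns. Then $|\mathcal S|\leqslant2s^\kappa$.

The family $(\xi_j)_{j\notin S}$ is dependent exactly when $(A_j)_{j\in S}$ does not span $\mathbb R^\kappa$, that is, when $S$ lies in a set of the second kind. Hence 2.3(a) says that the sets of the second kind have at most $p$ elements. In that case every member of $\mathcal S$ has at most $p+1$ elements.

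The following lemma is a nonlinear form of the existence of basic solutions in linear programming.

**LEMMA 3.1.** *Let $\varphi_1,\dots,\varphi_s$ be any functions which vanish at $0$ and satisfy* (1), *with $\kappa\geqslant1$. Suppose that $\max_j\varphi_j$ takes negative values arbitrarily near $0$. Then there are points $x$ arbitrarily near $0$ such that $\max_j\varphi_j(x)<0$ and, for some $S\in\mathcal S$, all the values $\varphi_j(x)$, $j\notin S$, are equal.*

PROOF: If $\rho=0$, take $S=\{1,\dots,s\}$. Otherwise let $X:=\operatorname{span}\{\xi_j\}$. Choose $c=\sum\theta_j\xi_j$, with all $\theta_j>0$, outside every proper subspace of $X$ spanned by some of the $\xi_j$. This is possible because the positive combinations fill an open subset of $X$.

Given a small $\eta>0$, choose $\delta$ such that the $\varphi_j$ are continuous and $|\varphi_j(x)-\langle\xi_j,x\rangle|\leqslant\eta|x|$ for $|x|\leqslant\delta$. Let $\bar x$ be near $0$ with $\max_j\varphi_j(\bar x)=-\varepsilon<0$. Let $x^*$ maximise $\langle c,x\rangle$ on the compact set

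$$\{x\in\bar x+X\mid |x|\leqslant\delta,\ \varphi_j(x)\leqslant-\varepsilon\ \forall j\}.$$

Then $\langle\xi_j,x^*\rangle\leqslant\eta|x^*|$ for all $j$, and $\sum\theta_j\langle\xi_j,x^*\rangle\geqslant-|c||\bar x|$. These inequalities bound each $|\langle\xi_j,x^*\rangle|$. Since $x^*-\bar x\in X$, we obtain $|x^*|\leqslant C(|\bar x|+\eta|x^*|)$ with $C$ independent of $\eta$. For $\eta<1/(2C)$ it follows that $|x^*|\leqslant2C|\bar x|$.

Let $I:=\{j\mid\varphi_j(x^*)=-\varepsilon\}$. Suppose that $(\xi_j)_{j\in I}$ is independent and $|I|<\rho$. By the choice of $c$, there is $d_I\in X$ with $\langle c,d_I\rangle=1$ and $\langle\xi_j,d_I\rangle=-1$ for $j\in I$. Only finitely many vectors $d_I$ occur. So if $\bar x$ is near enough to $0$, then (1) shows that $x^*+td_I$ is admissible for small $t>0$. This contradicts the maximality of $x^*$.

Therefore either $(\xi_j)_{j\in I}$ is dependent, or the complement of $I$ has at most $\kappa$ elements. In both cases that complement lies in a member of $\mathcal S$. ∎

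A *descent arc* is a polynomial curve $x(t)$ with $x(0)=0$ and $H(x(t))<0$ for all small $t>0$.

**THEOREM 3.2.** *Assume that 2.1 and 2.3*(a)–(c) *hold and that $0\in\operatorname{conv}\{\xi_j\}$.*

(i) *If $n-\rho>b+p$ and $\Lambda''(0)$ is not positive semidefinite on $\ker\Theta'(0)$, then $\mu<0$ and there is a descent arc of degree at most $2$.*

(ii) *Otherwise there are smooth submanifolds $M_S$ through $0$, for $S\in\mathcal S$, such that*

$$\operatorname{sign}\mu=\min_{S\in\mathcal S}\operatorname{sign}\mu(M_S).$$

*Each $M_S$ has dimension at most $b+4p+2$, and the $\varphi_j$ have at most $3p+3$ different restrictions to it.*

PROOF: We first construct a manifold $M$ with the following properties:

$$\dim M\leqslant s-1+b+p,\qquad\operatorname{sign}\mu(M)=\operatorname{sign}\mu,\tag{6}$$

and the restrictions of the $\xi_j$ to $T_0M$ satisfy the same linear relations as the $\xi_j$. If $n-\rho\leqslant b+p$, then $M:=\mathbb R^n$ will do.

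Let $n-\rho>b+p$. Define $\tilde H$ as $H$ was defined, but with the remainders in (2) omitted. By Lemma 2.2, $H-\tilde H=O(|x|^{k+1})$. Each $\psi_j-\Lambda$ is a linear function of $\Theta$. Consequently

$$\tilde H(x)=\Lambda(x)+\Omega(\Theta(x))\tag{7}$$

for some function $\Omega$ with $\Omega(0)=0$. Note that $\Lambda'(0)=0$.

In case (i), take a smooth curve in $\Theta^{-1}(0)$ tangent to a direction on which $\Lambda''(0)$ is negative. By (7), $H\leqslant-\sigma t^2$ along it. Since $H$ is locally Lipschitz, such a bound also holds along the quadratic Taylor polynomial of the curve. This proves (i).

In case (ii), append at most $p$ linear functions to $\Theta$, so that $\Theta'(0)$ stays surjective and $\Lambda''(0)$ is positive definite on its kernel. Near $0$, the function $\Lambda$ then has a unique and nondegenerate minimiser $x=\Phi(\theta)$ on each fibre $\Theta^{-1}(\theta)$. It is determined by the system

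$$\Theta(x)=\theta,\qquad\nabla\Lambda(x)=\Theta'(x)^{T}\pi,\tag{8}$$

whose Jacobian with respect to $(x,\pi)$ is invertible at $0$. Let $M$ be the image of $\Phi$, and put $\hat x:=\Phi(\Theta(x))$. By (7),

$$\tilde H(x)\geqslant\tilde H(\hat x)+\sigma|x-\hat x|^2,\qquad|\hat x|=O(|x|).$$

As $k\geqslant2$, it follows that $\mu(M)>0$ implies $\mu>0$, and $\mu(M)\geqslant0$ implies $\mu\geqslant0$. Since also $\mu\leqslant\mu(M)$, we have (6). The $\xi_j$ vanish on $\ker\Theta'(0)$, which is a complement of $T_0M$, so their relations are preserved.

Now let $S\in\mathcal S$. Among the indices $j\notin S$ with $\nu_j=0$, choose a maximal set $I$ with independent gradients. Then

$$|I|\geqslant s-|S|-p-\kappa\geqslant s-3p-2.$$

The functions $\varphi_j=\psi_j$, $j\in I$, are smooth. Hence

$$M_S:=\{x\in M\mid\psi_i(x)=\psi_j(x)\ \ \forall i,j\in I\}$$

is a manifold of dimension at most $\dim M-|I|+1\leqslant b+4p+2$. The $\varphi_j$ have at most $s-|I|+1\leqslant3p+3$ different restrictions to it.

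For any real $\eta>\mu(M)$, apply Lemma 3.1, in a chart of $M$, to the functions $\varphi_j(x)-\eta|x|^k$. They have the same gradients at $0$ and the same differences as the $\varphi_j$. We obtain points of $\bigcup_SM_S$, arbitrarily near $0$, at which $H(x)<\eta|x|^k$. Therefore $\min_S\mu(M_S)=\mu(M)$, and (ii) follows from (6). ∎

The conditions on $M_S$ can be written with polynomials in few variables. Let $\Phi_S(v)$, $v\in\mathbb R^D$, be a parametrisation of $M_S$ with $\Phi_S(0)=0$. Let $E_j(v,\tau)$ be the Taylor polynomial of degree $N$ of $\hat e_j(\Phi_S(v),\tau)$. Define

$$H_S:=\max_j\ \max\nolimits_{\hat K_j}E_j,$$

where $j$ runs over the complement of $I$ and one element of $I$, if there is one. By Lemma 2.2,

$$H(\Phi_S(v))=H_S(v)+O(|v|^{k+1}).\tag{9}$$

The number of polynomials in $H_S$, their degrees and the number of their variables are all bounded in terms of $p$.

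**THEOREM 3.3.** *There is an integer $d(p)$, depending on $p$ alone, such that at a $p$-regular point $0$ the following are equivalent:*

(i) *$\mu>0$;*

(ii) *$0$ is a strict local minimiser of order $k$ for* (P);

(iii) *$0$ is a local minimiser for* (P);

(iv) *$0$ is a local minimiser for the restriction of* (P) *to every linear subspace of dimension at most $d(p)$;*

(v) *there is no descent arc of degree at most $d(p)$.*

PROOF: Each statement implies the next, since an arc of degree $d$ spans a subspace of dimension at most $d$. Suppose that (i) fails. If $0\notin\operatorname{conv}\{\xi_j\}$, separation and (1) give a descent ray. Otherwise $\mu<0$ by 2.3(d), and by Theorem 3.2 we may assume that $\mu(M_S)<0$ for some $S$.

By (9), for some $\sigma$ the semialgebraic set $U:=\{v\mid H_S(v)<-\sigma|v|^k\}$ accumulates at $0$. So it meets all small spheres about $0$. Regard $\sigma$, the radius $\delta$ in the definition of $H_S$, and the coefficients of the $E_j$ as parameters. The sets $U$ then belong to finitely many semialgebraic families which depend only on $p$.

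Choose $v(r)\in U$ with $|v(r)|=r$, semialgebraically in $r$ and the parameters. Each coordinate of $v(r)$ satisfies a nontrivial polynomial equation with $r$, whose degree is at most some $\Delta=\Delta(p)$. By Puiseux's theorem, $v(t^q)$ extends analytically to $t=0$ for $q:=\Delta!$. By (9),

$$H(\Phi_S(v(t^q)))\leqslant-\sigma t^{qk}/2$$

for small $t>0$. Since $H$ is locally Lipschitz, the Taylor polynomial of degree $qk$ of this curve is a descent arc. So $d(p):=qk$ suffices. ∎

EXAMPLE 3.4: Regularity cannot be omitted, even for quadratic data. Let $B=\emptyset$ and use the familiar chain of squares,

$$F(x):=\max\{-x_1,\ x_i^2-x_{i+1},\ x_{i+1}-2x_i^2\ \ (1\leqslant i<n)\}.$$

Then $F(x)<0$ means that $x_1>0$ and $x_i^2<x_{i+1}<2x_i^2$ for all $i<n$. Descent arcs exist, but each has degree at least $2^{n-1}$. On this region, near $0$, a nonzero linear form is dominated by its first nonzero term. So $0$ is a local minimiser on every proper subspace.

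## 4. VERIFICATION IN POLYNOMIAL TIME

The input consists of the cones $K_j$ and the Taylor polynomials of degree $N$ of $e_1,\dots,e_s$, given as lists of their nonzero terms. Its size $L$ is taken to be at least $n+m+s$. For real coefficients, each coefficient has size one, and a step is an arithmetic operation or a comparison. For rational coefficients we may instead count bits and bit operations. The results of this section hold in both senses.

We use the following consequence of Renegar's theorem [17, Theorem 1.1]. Consider a first-order sentence over $\mathbb R$ with a fixed number of quantifier blocks, of sizes $n_1,\dots,n_l$, and a Boolean part of length $r$ built from polynomials of degree at most $d$, where $r,d\geqslant2$. It can be decided in $(rd)^{O(n_1\cdots n_l)}$ steps. In the bit model this bound is multiplied by a fixed polynomial in the length of the coefficients.

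The following is the main result.

**THEOREM 4.1.** *There are an absolute constant $c$, numbers $C(p)$, and an algorithm with the following property. Given $p$ and the input for a feasible point satisfying 2.1, the algorithm determines whether the point is $p$-regular and, if it is, whether it is a local minimiser for* (P). *It takes at most*

$$C(p)\,s^{\min\{\kappa,\,p+1\}}\,L^{c}$$

*steps. For finite $Q$ and $B$ one can take $C(p)=(p+2)^{O(p+1)}$.*

PROOF: By the remarks after 2.3, we may replace the $e_j$ by the input polynomials. The algorithm proceeds as follows, and stops as soon as a part of 2.3 is found to fail.

1. Compute $\kappa$ and $A$. If $\kappa>p+1$, then (a) fails. If $\kappa=0$, the point is $p$-regular and not a minimiser. Otherwise list $\mathcal S$ and check (a).
2. Decide whether $0\in\operatorname{conv}\{\xi_j\}$. If a nonzero nonnegative relation exists, then there is one whose support is minimal among all nonzero relations. Such relations are given by the normals of the hyperplanes listed in step 1. If there is none, the point is $p$-regular and not a minimiser.
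3. Compute the splittings $(a',a'',\tau)$ and check that $\sum\nu_j\leqslant p$. Near $0$ we have
$$e_j(0,a)\leqslant\hat e_j(0,\tau)-\sigma|a'|-\sigma|a''-a''(0,\tau)|^2.$$
So the growth condition in (b) is equivalent to the same condition for the Taylor polynomial of degree $k$ of $\hat e_j(0,\cdot)$. Decide it for each $j$.
4. Check (c) by linear algebra. In case (i) of Theorem 3.2, the point is $p$-regular and not a minimiser.
5. For each $S\in\mathcal S$, compute the polynomials $E_j$ and decide the sign of $\liminf_{v\to0}H_S(v)/|v|^k$. By (9) and Theorem 3.2, the least of these signs is the sign of $\mu$. If it is zero, (d) fails. Otherwise it gives the answer.

The decisions in steps 3 and 5 concern sentences whose format is bounded in terms of $p$. There are $O(s^\kappa)$ of them. It remains to bound the cost of computing their coefficients and the matrices in step 4.

*Arithmetic cost.* If $M$ is given by (8), then $\Phi_S$ is the restriction of $\Phi$ to a linear subspace, since the differences $\psi_i-\psi_j$ are linear in $\Theta$. If $M=\mathbb R^n$, complete a basis of the differences $\psi_i-\psi_j$, $i,j\in I$, to a coordinate system by some of the $x_l$, invert this system, and set the differences to zero.

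Thus all the functions we need arise from the input polynomials through a number of layers bounded by an absolute constant. A layer consists of $L^{O(1)}$ sums, products, compositions or partial derivatives of order at most $N$, or of solving systems $\Psi(z,y)=0$ with $\Psi(0,0)=0$ and $J:=\partial_z\Psi(0,0)$ invertible.

We never expand these functions in all their variables. We only evaluate them on power series truncated at a degree $N'$, where $N'$ and the number of variables are bounded in terms of $p$. One arithmetic operation on such series has a cost depending only on $p$. A partial derivative is evaluated by adjoining further variables and reading off a coefficient. An implicit function is evaluated by $N'$ rounds of

$$z\leftarrow z-J^{-1}\Psi(z,y),\tag{10}$$

starting from $z=0$; each round makes one more degree correct. Hence each layer multiplies the cost of an evaluation by at most $C(p)L^{O(1)}$, with an absolute exponent. The polynomials $E_j$, and the entries of $\Theta'(0)$, $\Lambda''(0)$ and the matrices $J$, are all obtained from such evaluations. This gives the stated bound.

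*Bit cost.* Write a tuple of rational polynomials with a common denominator, and call the largest bit length of this denominator and the numerators its height. Substitute a tuple of height $\chi$, without constant terms, into one of height $\chi'$, and truncate at degree $N'$. If at most $V$ variables are involved, the result has height at most

$$\chi'+N'\chi+O(N'\log(N'V)).$$

Apply this estimate $N'$ times for each use of (10). Layer by layer, it shows that the Taylor polynomials of all our functions have height at most $C(p)L^{O(1)}$. The same estimate then bounds the series actually computed. The required linear algebra takes polynomial time in the bit model.

*Finite index sets.* Here $\hat e_j=e_j$, $b=0$ and $D\leqslant4p+2$. The only implicit functions are the parametrisations, and they solve explicit polynomial systems, so we can take $N'=k$. A truncated series has at most $2^{6p+4}$ coefficients, and all heights are at most $k^{O(k)}L^{O(1)}$. Positivity and negativity in step 5 are expressed by

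$$\exists\sigma>0\ \forall v:\ |v|^2<\sigma\Rightarrow H_S(v)\geqslant\sigma|v|^k,$$

$$\exists\sigma>0\ \forall\delta>0\ \exists v:\ |v|^2<\delta,\ \ H_S(v)<-\sigma|v|^k.$$

These sentences involve $O(p+1)$ polynomials of degree at most $k+1$, and blocks of sizes at most $1,1,D$. Renegar's bound gives the stated $C(p)$. ∎

Combining Theorems 2.4 and 4.1, we obtain:

**COROLLARY 4.2.** *Fix $p$. In a generic $p$-parameter family of problems* (P), *the local optimality of every feasible point of every member can be decided from the Taylor polynomials of degree $N$ at the active indices. The number of arithmetic operations and comparisons is polynomial in $n+m$.*

EXAMPLE 4.3: Let $Q$ be a point and $B$ be finite, and let the active constraint gradients be independent. Then $\kappa\leqslant1$, and the test takes $(p+2)^{O(p+1)}L^{O(1)}$ steps. So it stays polynomial as long as $p=O(\log L/\log\log L)$.

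This is nearly best possible. Let $\Gamma$ be the adjacency matrix of a graph with $p$ vertices and stability number $\omega$. For a positive integer $r$, minimise

$$(r-\tfrac12)\,x^T(\mathrm{Id}+\Gamma)x-\Big(\sum x_i\Big)^2\quad\text{subject to }x\geqslant0.$$

By the Motzkin–Straus theorem [13], the minimum of this form on the unit simplex is $(r-\frac12)/\omega-1\neq0$. Hence the origin is $p$-regular, and it is a local minimiser exactly when $\omega<r$. Under the hypothesis stated next, this cannot be decided in time $2^{o(p)}$ [9].

## 5. A LOWER BOUND FOR THE EXPONENT

The *exponential time hypothesis* asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas in $t$ variables cannot be decided in time $O(2^{\delta t})$. By the sparsification lemma [9] and the standard reduction, it implies the same statement, with another $\delta$, for the subset sum problem with $t$ integers of $O(t)$ bits.

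In this section $B=\emptyset$ and $F=\max_jf_j$, where $f_1,\dots,f_s$ are rational polynomials of degree at most two which vanish at $0$. Time means bit operations.

**THEOREM 5.1.**

(i) *Assume the exponential time hypothesis. There is $\varepsilon_0>0$ such that, for every sufficiently large $p$, no algorithm decides in time $O(L^{\varepsilon_0p})$ whether $0$ is a local minimiser of $F$, for all inputs at which $0$ is $p$-regular.*

(ii) *Assume the hypothesis for randomised algorithms with bounded error. Then the conclusion holds even if, for each $n$ and $s$, the algorithm may fail on a further algebraic set of quadratic tuples, defined by polynomials of degree at most $2^s$ and of codimension greater than $n-s+1+p$.*

The codimension in (ii) is the one in (4). So the difficulty cannot be removed by discarding another algebraic set of this kind, which generic $p$-parameter families of quadratic problems would avoid.

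The proof divides a subset sum problem into blocks, as in lower bounds for sums of a fixed number of terms [16]. It also uses a digit expansion of the square similar to that in [19]. That a single nonconvex square can cause NP-hardness was shown in [15].

PROOF: Put $\ell:=\lfloor p/6\rfloor-1$ and $\kappa:=2\ell+3$. Constant factors below may depend on $p$.

*A linear system with a quadratic right-hand side.* Take a subset sum problem with $t$ integers and target $v^*$. Divide the integers into $\ell$ blocks of equal size, padding with zeros. Let $R:=2^{\lceil t/\ell\rceil}$, and let $v_i(0),\dots,v_i(R-1)$ be the subset sums of the $i$th block.

Introduce unknowns $y_{i,d,\omega}\geqslant0$ for $1\leqslant i\leqslant\ell$, $0\leqslant d<R$ and $\omega\in\{0,1\}$. Write $\mathbb E_i[g]:=\sum_{d,\omega}g(d,\omega)y_{i,d,\omega}$. For $w\in\mathbb R^2$ consider the $\kappa$ equations

$$\begin{gathered}
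\mathbb E_i[1]=w_1^2\quad(1\leqslant i\leqslant\ell),\qquad\sum_i\mathbb E_i[v_i(d)]=v^*w_1^2,\\
\mathbb E_1[3d+\omega]=3Rw_1w_2,\qquad\mathbb E_{i+1}[3d+\omega]=3R\,\mathbb E_i[\omega]\quad(i<\ell),\qquad\mathbb E_\ell[\omega]=0,\\
\sum_i(3R)^{-2i}\,\mathbb E_i[(3d+\omega)^2-\omega^2]=w_2^2.
\end{gathered}\tag{11}$$

We write them as $A^0y=q^0(w)$. We assert that a solution $(y,w)\neq0$ with $y\geqslant0$ exists exactly when the subset sum problem is solvable.

In such a solution $w_1\neq0$, since otherwise $y=0$ and $w_2=0$. So we can assume that $w_1=1$, and each $\mathbb E_i$ is an expectation. By the second line of (11), the following sum telescopes:

$$\sum_i(3R)^{-2i}\big(\mathbb E_i[3d+\omega]^2-\mathbb E_i[\omega]^2\big)=w_2^2.$$

Subtracting it from the third line gives

$$\sum_i(3R)^{-2i}\big(\operatorname{Var}_i(3d+\omega)-\operatorname{Var}_i(\omega)\big)=0.$$

A variance is half the expected squared difference of two independent copies. If $d\neq d'$, then $|3(d-d')+\omega-\omega'|\geqslant2>|\omega-\omega'|$. Hence every term of the sum is nonnegative, and it vanishes only if $d$ takes a single value $d_i$. The first line of (11) now gives $\sum v_i(d_i)=v^*$.

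Conversely, given such $d_i$, put $r_{\ell+1}:=0$ and $r_i:=(3d_i+r_{i+1})/(3R)\in[0,1]$. Then $y_{i,d_i,1}:=r_{i+1}$, $y_{i,d_i,0}:=1-r_{i+1}$ and $w:=(1,r_1)$ solve (11), the other unknowns being zero.

*Making the answer stable.* Say that $(A,q)$ has property $(*)$ if $Ay=q(w)$ and $y\geqslant0$ imply $(y,w)=0$. This is an open condition, as one sees by normalising $|y|+|w|^2=1$. By Carathéodory's theorem, it holds exactly when it holds for every matrix formed from $\kappa+1$ columns of $A$, repetitions allowed.

For such a matrix, the statement that all entrywise perturbations of size at most $r$ preserve $(*)$ is a fixed first-order formula in $r$ and the entries. After quantifier elimination, the supremum of the admissible $r$, if finite and positive, is a root of a nonzero polynomial of bounded degree with coefficients of $O(t)$ bits. By Cauchy's bound, we can therefore fix $\varepsilon=2^{-O(t)}$ such that, in the unsolvable case, all perturbations of size $2\varepsilon$ preserve $(*)$.

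Replace each column of $A^0$ by the $2\kappa$ columns obtained by adding $\pm\varepsilon$ to one entry. This gives a matrix $A^1$ with $s=4\kappa\ell R$ columns. Let $(A,q)$ be any pair within $\eta:=\varepsilon/(5\kappa)$ of $(A^1,q^0)$, entrywise. In the unsolvable case $(A,q)$ has property $(*)$.

In the solvable case take the solution $(y,w)$ constructed above. Suppose that $|\lambda|_\infty=1$ and $\lambda^TA\geqslant0$. Then every entry of $\lambda^TA^0$ is at least $\varepsilon-\kappa\eta$, so

$$\langle\lambda,q(w)\rangle\geqslant\ell(\varepsilon-\kappa\eta)-3\kappa\eta>0.$$

Thus $q(w)$ is interior to the cone generated by the columns of $A$. Hence $Ay'=q(w)$ for some $y'$ with all entries positive.

*The minimax problem.* Choose $(A,q)$ so that all $\kappa\times\kappa$ minors of $A$ are nonzero. For instance, take $q=q^0$ and $A=A^1+\zeta V$, with $V$ a Vandermonde matrix. Each minor is a nonzero polynomial in $\zeta$, so a sufficiently small $\zeta=2^{-O(t)}$ works by Cauchy's bound.

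Let the columns of $Z$ form a basis of $\ker A$. Put $n:=s-\kappa+2$, $x=(z,w)$ and

$$(f_1,\dots,f_s)(z,w):=Zz+W(z,w),\tag{12}$$

where $W$ is any tuple of quadratic forms with $AW(0,w)=-q(w)$.

In the solvable case choose $z$ with $Zz+W(0,w)=-y'$. Then $f(r^2z,rw)=-r^2y'+O(r^3)$ as $r\to0$, so $\mu<0$.

In the unsolvable case $F(x)\geqslant\sigma|x|^2$ near $0$. Otherwise there are nonzero $x_i=(z_i,w_i)\to0$ with $F(x_i)\leqslant o(r_i)$, where $r_i:=|z_i|+|w_i|^2$. A subsequence of $(z_i/r_i,w_i/\sqrt{r_i})$ converges to some $(z,w)\neq0$. The vector $y:=-Zz-W(0,w)$ satisfies $y\geqslant0$ and $Ay=q(w)$. Property $(*)$ gives $y=0$ and $w=0$, and hence $z=0$, a contradiction.

So 2.3(d) holds in both cases. The relations among the gradients form the row space of $A$. Since its minors are nonzero and $\kappa-1\leqslant p$, 2.3(a) holds. Condition (b) is void, and so is (c), because $n-\rho=2$. Thus $0$ is $p$-regular, and it is a local minimiser exactly when the subset sum problem is unsolvable.

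The instance is constructed in time $O((Rt)^{c_1})$, with $c_1$ absolute. An algorithm as in (i) would therefore solve the subset sum problem in time $O\big((Rt)^{c_1\max\{1,\varepsilon_0p\}}\big)$. For large $p$ we have $p\leqslant7\ell$ and $c_1/\ell<\delta$. Any $\varepsilon_0<\delta/(7c_1)$ then gives a contradiction. This proves (i).

*Avoiding an exceptional set.* By (5), the quadratic tuples whose gradients have rank $n-2$ form a manifold of codimension

$$n-s+1+3(\kappa-1)\leqslant n-s+1+p.$$

Take $Z$ and a right inverse $A^+$ of $A$ to be the rational functions of $A$ obtained by inverting its first $\kappa$ columns. In (12) put $(z,w)=Tx$ with $T$ invertible, and $W(0,w)=-A^+q(w)+Zq'(w)$ with $q'$ an arbitrary tuple of quadratic forms. Regard $A,q,q',T$ and the remaining coefficients of $W$ as parameters. This rational parametrisation has bounded degree, and its image contains a nonempty open subset of the manifold.

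Hence some polynomial defining the exceptional set pulls back to a nonzero rational function. Multiply its numerator by $\det T$ and by all $\kappa\times\kappa$ minors of $A$. The product is a nonzero polynomial of degree $O(2^s)$.

Choose each parameter independently from $4^s$ equally spaced rational values, keeping $(A,q)$ within $\eta$ of $(A^1,q^0)$. By the Schwartz–Zippel lemma, the product vanishes with probability $O(2^{-s})$. When it does not vanish, the instance is $p$-regular, lies outside the exceptional set, and has the required answer. Its size and construction time are still $O((Rt)^{c_1})$, with a larger absolute $c_1$. Running the algorithm up to its time bound gives a randomised algorithm for subset sum, and the previous estimate proves (ii). ∎
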